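# Evergreen: One Scalable Token Tree for All Acceptance Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of tree-based speculative decoding depends on the shape of the token tree. Chen et al. proved that their Sequoia tree with $n$ nodes generates $\Omega(b\log n/\log\log n)$ tokens per pass. That tree is tuned to a known acceptance vector, and the proof assumes positional acceptance and a power law with exponent $b$.

We construct Evergreen, a tree that depends only on $n$. If the power law holds merely on average, Evergreen generates $\log n/H_b-O_b(\log\log n)$ tokens, where the explicit constant $1/H_b$ is optimal even for tuned trees. Under positional acceptance and for large $n$, it competes with the tuned optimum for every nonincreasing acceptance vector at once. It generates at least half as many tokens, and it matches the tuned tree of size $ne^{-O(\sqrt{\log n})}$. On power-law vectors whose first entry is bounded away from one, it loses only $O((\log n)^{1/(b+3)})$ tokens. We prove matching lower bounds for all three comparisons.

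## 1 Introduction

Speculative decoding lets a large language model check many drafted tokens in one forward pass [2]. Arranging the drafts in a tree gives the model alternatives at each position [3]. Sequoia [1] chooses this tree optimally from the *acceptance vector* $p$, whose entry $p_k$ is the chance that the $k$-th child of a node is accepted. Its main theorem [1, Theorem 3.6] gives $\Omega(b\log n/\log\log n)$ tokens per pass when $k$ children are all rejected with probability at most $k^{-b}$.

Later work explains the growth rate through source coding and renewal theory [4, 5, 6]. For a fixed, known $p$, the right order is $\log n/H(p)$, where $H$ is entropy. Removing the factor $\log\log n$ for a tuned tree is therefore no longer the difficulty.

What remains is that the acceptance vector changes with the models, the temperature and the data. Chen et al. leave open whether one tree can serve many settings [1, Appendix B]. Reusing a tuned tree does not achieve this. A tree tuned to a fixed vector with $p_2>0$ has depth $O(\log n)$, although a perfect draft model allows $n$ tokens per pass. A chain generates fewer than two tokens on $p=(1/2,1/2)$, where about $\log_2 n$ are possible.

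This leads to our question: *how well can a token tree scale if its shape is fixed before anything is known about the models?*

- In Section 3.1 we construct one tree per budget. It strengthens Sequoia's theorem to the best possible leading term, without positional acceptance and without knowledge of $p$ or $b$. We also bound its loss against the tuned optimum as a difference, as a budget overhead and as a ratio.
- In Section 3.2 we show that these three losses are unavoidable. They are $\Theta((\log n)^{1/(b+3)})$ tokens, a factor $e^{\Theta(\sqrt{\log n})}$ in budget, and a ratio tending to exactly $1/2$.

All proofs are in Appendix C. Logarithms are natural, and subscripts on $O(\cdot)$ show what its constant may depend on.

## 2 Background

We recall how trees are scored (Section 2.1) and describe verification without independence assumptions (Section 2.2).

### 2.1 Tree construction

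A node is a finite word over $\{1,2,\dots\}$ that lists child positions, and the root is the empty word. A *tree* is a finite nonempty set of words containing the parent and the earlier siblings of each of its nodes. As in Sequoia's theorem, the number of children is not capped.

An *acceptance vector* is a nonzero, nonnegative sequence $p$ with sum at most one. It obeys the *$b$ power law* if
$$r_k:=1-(p_1+\dots+p_k)\le k^{-b}\qquad\text{for all }k\ge1.$$
Write
$$f_p(v)=\prod_i p_{v_i},\qquad F_p(T)=\sum_{v\in T}f_p(v),\qquad G_p(n)=\max_{|T|\le n}F_p(T).$$
We call $f_p(v)$ the *score* of $v$. Under positional acceptance, $F_p(T)$ is the expected number of generated tokens, and Sequoia attains $G_p(n)$ [1].

Kobus and Gündüz [4] identify the optimal tree with a Tunstall code. For a vocabulary of size $V$ they bound its yield by $(\log n+\log V)/H(p)$. Pankratov and Alistarh [5] obtain an entropy rate for random next-token distributions. Pan [6] obtains a cross-entropy rate on dependent text for trees grown from draft probabilities. Each of these trees is computed from a probability model.

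### 2.2 Tree sampling and verification

Sequoia, SpecInfer [3] and top-$k$ sampling examine the children of a node in order. Let the *rank* $K_i\in\{1,2,\dots,\infty\}$ be the position that would be accepted at the $i$-th visited node if that node had unlimited children. A pass on $T$ generates
$$\tau=\min\{i\ge1:K_1\cdots K_i\notin T\}$$
tokens. Put $F(T)=\mathbb E\tau$.

Positional acceptance is the model in which the ranks are i.i.d. with law $p$. For arbitrary ranks, define the *average acceptance vector on $T$* by
$$\bar p_k=\frac{\mathbb E\,\#\{i\le\tau:K_i=k\}}{\mathbb E\tau}.$$
Under positional acceptance, $\bar p=p$ by Wald's identity. If the power law holds conditionally at every visited node, then $\bar p$ obeys it. It can also hold for $\bar p$ when it fails in some contexts.

## 3 Evergreen

We first give the tree and its guarantees, and then the matching lower bounds.

### 3.1 Tree construction

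#### 3.1.1 Algorithm

**Definition 3.1.** A vector is *sorted* if $p_1\ge p_2\ge\cdots$. For $b>0$ and $1/2\le\alpha<1$, let $\mathcal P_{b,\alpha}$ be the set of sorted vectors that obey the $b$ power law and have $p_1\le\alpha$.

For sorted $p$, list the words of positive score by decreasing score. Break ties by increasing letter sum, and then lexicographically. Let $S_p(n)$ be the first $n$ words, with $S_p(0)$ empty. For $n\ge1$ this is a tree that attains $G_p(n)$, as in [4].

**Definition 3.2.** Let $k_*\ge2$ be the least maximizer of $(1-k^{-b})/k$ over positive integers. Define
$$q^{(b)}_k=\begin{cases}(1-k_*^{-b})/k_*,&k\le k_*,\\ (k-1)^{-b}-k^{-b},&k>k_*,\end{cases}\qquad H_b=H(q^{(b)}).$$
For example, $q^{(1)}=(\frac14,\frac14,\frac16,\frac1{12},\dots)$ and $H_1\approx2.39$.

Our main device is a way to order nodes without using any probabilities.

**Definition 3.3.** Write $u\preceq v$ if, for every $k\ge1$, the word $u$ has at most as many letters $\ge k$ as $v$ has. Equivalently, $u$ arises from $v$ by deleting, lowering and permuting letters. Set
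$$d(v)=\#\{u:u\preceq v\},\qquad D_m=\{v:d(v)\le m\}.$$

Since $d$ is monotone under $\preceq$ and exceeds both the length and the largest letter of a word, $D_m$ is a tree. It contains an optimal tree for every sorted vector, yet its size is nearly linear.

**Proposition 3.4.**

(i) $S_p(n)\subseteq D_{2n}$ for every sorted $p$ and every $n\ge1$.

(ii) $|D_m|\le m\,e^{O(\sqrt{\log m})}$ for $m\ge3$.

The construction also uses finite sets $\mathcal N_{\beta,t}$ of sorted probability vectors, defined explicitly in Appendix C.3.

> **Algorithm 1: the Evergreen tree $U_n$.**
> **Input:** a budget $n\ge4$. Put $t=\lceil\log n\rceil$ and $n'=n/(16t^2)$.
> 1. Take the chain of words $1^a$ with $0\le a<\lceil n/2\rceil$.
> 2. Add $D_m$, where $m$ is the largest integer with $|D_m|\le n/4$.
> 3. For each $\beta\in\{1/t,2/t,\dots,t\}$, add $S_{q^{(\beta)}}(\lfloor n'\rfloor)$.
> 4. For each such $\beta$ and each $q\in\mathcal N_{\beta,t}$, add $S_q(\lfloor n'/|\mathcal N_{\beta,t}|\rfloor)$.

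A union of trees is a tree, and $|U_n|\le(n+1)/2+n/4+n/8\le n$. Only the tree shape changes, so a lossless verifier remains lossless.

#### 3.1.2 Theoretical Results

**Theorem 3.5 (Scalability without tuning).** There are absolute constants $C$ and $n_0$ such that the following hold for all $n\ge n_0$.

(a) For arbitrarily dependent ranks whose average acceptance vector on $U_n$ obeys the $b$ power law,
$$F(U_n)\ge\frac{\log n}{H_b}-O_b(\log\log n).$$

(b) For every $p\in\mathcal P_{b,\alpha}$,
$$F_p(U_n)\ge G_p(n)-O_{b,\alpha}\big((\log n)^{1/(b+3)}\big).$$

(c) For every sorted $p$,
$$F_p(U_n)\ge G_p\big(ne^{-C\sqrt{\log n}}\big).$$

(d) For every sorted $p$,
$$F_p(U_n)\ge\tfrac12\,G_p(n).$$

Part (a) has weaker hypotheses than [1, Theorem 3.6] and a stronger conclusion. It does not require sortedness.

Parts (c) and (d) require no tail or entropy condition, and $p$ may depend on $n$. They cover every regime, from a bounded number of tokens per pass to $n$ tokens per pass.

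### 3.2 Limits of untuned trees

**Theorem 3.6 (Optimality).** Fix $b>0$ and $\delta>0$. There are $c_b>0$ and an absolute $c>0$ such that, for all large $n$, every tree $T$ with at most $n$ nodes satisfies the following.

(a) For $p=q^{(b)}$, which obeys the $b$ power law, $F_p(T)\le\log n/H_b+O_b(1)$.

(b) Some $p\in\mathcal P_{b,1/2}$ has $F_p(T)\le G_p(n)-c_b(\log n)^{1/(b+3)}$.

(c) Some sorted $p$ has $F_p(T)<G_p(ne^{-c\sqrt{\log n}})$.

(d) Some sorted $p$ has $F_p(T)\le(\frac12+\delta)G_p(n)$.

The vectors in (b)–(d) are probability vectors of finite support. Top-$k$ sampling realizes each of them: at every prefix, take the target distribution to be $p$ and the draft distribution to be strictly decreasing. In (d), the vocabulary size depends only on $\delta$.

Together, the two theorems give
$$\lim_{n\to\infty}\ \max_{|T|\le n}\ \inf_{p\text{ sorted}}\frac{F_p(T)}{G_p(n)}=\frac12 .$$
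They also show that the smallest tree matching the tuned $n$-node Sequoia tree on every sorted vector has $ne^{\Theta(\sqrt{\log n})}$ nodes.

## 4 Conclusion

Optimal logarithmic scaling under a power law requires neither calibration nor independent acceptances. For sorted vectors and large budgets, tuning the tree gains at most a factor of two, and on power-law classes it gains only a lower-order term. A single tree attains these bounds simultaneously.

## A Limitations

**Theoretical limitations.** Our benchmark is the best static tree, as in [1]. We make no comparison with context-dependent trees or with verifiers that decide on whole paths jointly. In Theorem 3.5(a), only the leading term is shown to be optimal.

Parts (b)–(d) assume positional acceptance and sortedness. Sequoia's verifier does not guarantee sortedness, although the vector measured in [1, Appendix E] is sorted except among entries below $10^{-3}$.

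SpecInfer with one draft distribution $Q$ does guarantee it. Let $\rho_k$ be its $k$-th residual multiplied by $r_{k-1}$. Then $\rho_{k+1}=(\rho_k-r_{k-1}Q)_+$ and $p_k=\sum_x\min\{\rho_k(x),r_{k-1}Q(x)\}$. Both arguments of the minimum are nonincreasing in $k$.

**Methodological limitations.** We report no experiments and have not computed $n_0$. We count tokens per pass and do not model drafting time.

## B Related Work

The first-passage analysis in Lemma C.1 is standard for Tunstall codes [7, 8]. Pan [6, Theorem 1] gives a finite-vocabulary version for draft trees, with the same threshold bound. We claim no novelty for this lemma.

An untuned tree corresponds to a universal variable-to-fixed code. Such codes are known to reach the entropy rate on a fixed finite alphabet [9, 10]. Theorem 3.5(c,d) is uniform over all alphabet sizes and all entropies.

Block codes for monotone sources are studied in [11, 12], and for envelope classes in [13]. For fast-decaying monotone sources and block length $t$, Shamir [12] obtains redundancy $O(t^{1/3+\varepsilon})$. The quantization in Appendix C.3 follows that line of work and the covering method of [15].

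The concave majorant in Appendix C.2 is Grenander's estimator [14], used for coding in [11]. Lemma C.4 adapts the redundancy–capacity argument and Assouad-type perturbations [15, 16] to the exit time of a tree. The splitting step for Theorem 3.5(d) is the classical subadditivity argument for renewal functions.

## C Method details and theoretical results

### C.1 Estimates for tuned trees

Suppose $p$ is sorted and obeys the $b$ power law. For $j\ge1$ we have $2^{j-1}p_{2^j}\le r_{2^{j-1}}$. Together with $p_1\le1$, this gives
$$p_k\le e_j:=2^{-(j-1)(1+b)}\qquad(2^j\le k<2^{j+1},\ j\ge0).\tag{1}$$

**Lemma C.1.** Let $1/2\le\alpha<1$.

(i) Let $q$ be sorted with $q_1\le\alpha$, and let $T\supseteq S_q(n)$. If the average acceptance vector on $T$ sums to one, then
$$F(T)\sum_k\bar p_k\log(1/q_k)\ge\log((1-\alpha)n).$$

(ii) For $p\in\mathcal P_{b,\alpha}$, we have $G_p(n)=\log n/H(p)+O_{b,\alpha}(1)$.

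*Proof.* (i) For $x\ge1$, let $N(x)$ count the words of $q$-score at least $1/x$. We show $N(x)\le(x-\alpha)/(1-\alpha)$ by induction on $\lfloor\log_{1/\alpha}x\rfloor$, using
$$N(x)=1+\sum_{k:\,xq_k\ge1}N(xq_k).$$
The sum is at most $0$, $\alpha(x-1)/(1-\alpha)$ or $(x-2\alpha)/(1-\alpha)$, according as it has no term, one term or several terms. Each is at most $(x-1)/(1-\alpha)$, which completes the induction.

Take $x=(1-\alpha)n$; the claim is trivial if $x<1$. Then $N(x)\le n$, so $T$ contains every word of score at least $1/x$. Hence $\sum_{i\le\tau}\log(1/q_{K_i})>\log x$ on every pass. Take expectations.

(ii) The lower bound is (i) with $q=p$, since $H(p)\ge\log(1/\alpha)$.

For the upper bound, nodes of score below $1/n$ contribute at most one in total. The scores of all other words sum to $\mathbb E\nu$, where $\nu$ is the first time that $\sum_i\log(1/p_{K_i})$ exceeds $\log n$. Lorden's inequality [17] bounds the mean overshoot of any level by a walk with i.i.d. nonnegative steps $X$ by $\mathbb EX^2/\mathbb EX$. With Wald's identity it gives
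$$\mathbb E\nu\le\frac{\log n}{H(p)}+\frac{\sum_kp_k\log^2p_k}{H(p)^2}.$$
The last numerator is $O_b(1)$ by (1). ∎

**Lemma C.2.** The vector $q^{(b)}$ lies in $\mathcal P_{b,1/2}$. Every $p$ obeying the $b$ power law satisfies
$$H(p)\le\sum_kp_k\log(1/q^{(b)}_k)\le H_b .$$
Moreover, $H_\beta\le H_b+O_b(b-\beta)$ for $b/2\le\beta\le b$.

*Proof.* Write $q=q^{(b)}$. Maximality of $k_*$ gives $q_{k_*+1}\le q_{k_*}$, and also $kq_1\ge1-k^{-b}$ for $k\le k_*$. Convexity of $x^{-b}$ shows that the later entries decrease. For $k\ge k_*$ the tail of $q$ is exactly $k^{-b}$. Finally, $q_1<1/k_*\le1/2$. This proves the first claim.

Put $c_k=\log(1/q_k)$. The increments $c_{k+1}-c_k$ are nonnegative, vanish for $k<k_*$, and are $O_b(1/k)$. By Gibbs' inequality and summation by parts,
$$H(p)\le\sum_kp_kc_k=c_1+\sum_k(c_{k+1}-c_k)r_k\le c_1+\sum_k(c_{k+1}-c_k)k^{-b}=H_b .$$
The same computation for $p=q^{(\beta)}$ gives
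$$H_\beta-H_b\le\sum_k(c_{k+1}-c_k)(k^{-\beta}-k^{-b}).$$
Now use $k^{-\beta}-k^{-b}\le(b-\beta)k^{-b/2}\log k$. ∎

In particular, under Sequoia's own hypotheses, $G_p(n)\ge\log(n/2)/H_b$ for every $n$.

### C.2 Proof of Proposition 3.4: One tree contains all tuned trees

**Part (i).** Give each word of positive score the key
$$z(v)=\Big(-\log f_p(v),\ \sum_iv_i\Big)\in\mathbb R^2,$$
ordered lexicographically. Keys add under concatenation. Let $z^*$ be the key of the last word of $S_p(n)$.

Say that $u$ is *strictly below* $v$ if $u\preceq v$ and $u$ is not a permutation of $v$. Then $u$ has at least the score of $v$ and a smaller letter sum, so $z(u)<z(v)$. For nonempty $v$, deleting the last letter maps the permutations of $v$ injectively to words strictly below $v$. Consequently,
$$z(v)\le z^*\ \Longrightarrow\ \text{at most $n-1$ words are strictly below $v$, and }d(v)\le2n.\tag{2}$$
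This proves (i).

**Part (ii).** Put $L=\log m$, and let $a(w)$ count the words $u\preceq w$ of the same length as $w$. We bound $|D_m|$ by a sum of terms $1/a(w)$, and then estimate $a(w)$ by an entropy.

*Step 1: removing the ones.* Reduce a word $v$ of length $t$ by deleting its ones and subtracting one from every other letter. Let the result $w$ have length $s$.

Exactly $\sum_{i=s}^t\binom is=\binom{t+1}{s+1}$ words of length at most $t$ reduce to any given word $u$ of length $s$. If $u\preceq w$, all of them are $\preceq v$. Thus
$$d(v)\ge\binom{t+1}{s+1}a(w).$$
Applying this to the longest $v\in D_m$ that reduces to $w$ shows that at most $m/a(w)$ words of $D_m$ reduce to $w$. Also $d(v)\ge2^s$, because every word in $\{1,2\}^s$ is $\preceq v$. Therefore
$$|D_m|\le m\Big(1+\sum_{w\in W}\frac1{a(w)}\Big),\qquad W=\{w:1\le|w|\le2L,\ a(w)\le m\}.\tag{3}$$

*Step 2: grouping the letters.* Fix $w$ of length $s\ge1$. Let $N(k)$ count its letters $\le k$, and let $\hat N$ be the least concave majorant of $N$ on $\{0,1,\dots\}$. Then
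$$\hat p_k=\frac{\hat N(k)-\hat N(k-1)}s$$
is a sorted probability vector supported on $\{1,\dots,\max_iw_i\}$.

We have $\hat N=N$ at zero and wherever the slope of $\hat N$ changes. So each maximal interval $I$ on which $\hat p$ is constant contains exactly $s\hat p(I)$ letters of $w$. In particular,
$$\Lambda(w):=\sum_i\log(1/\hat p_{w_i})=sH(\hat p).$$

For $j\ge1$, let $s_j$ count the indices $i$ with $\log(1/\hat p_{w_i})\in[j-1,j)$. Then $\sum_jjs_j\le X:=\Lambda(w)+s$.

When $s_j>0$, cut $[j-1,j)$ into $B_j=\lceil s_j^{1/3}\rceil$ equal half-open pieces. For each piece, the integers $k$ with $\log(1/\hat p_k)$ in that piece form a *group of level $j$*. Discard empty groups. The groups are consecutive intervals $I_1,\dots,I_g$, and $I_i$ contains exactly $M_i=s\hat p(I_i)\ge1$ letters of $w$. With $\pi_i=\hat p(\cdot\mid I_i)$, the chain rule gives
$$\Lambda(w)=\sum_iM_i\big(H(\pi_i)+\log(s/M_i)\big).\tag{4}$$

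All errors below are controlled by the estimate
$$\Delta:=\sum_{j:\,s_j>0}s_j^{1/3}\log(2s_j)=O\Big(\sum_js_j^{2/5}\Big)=O(\sqrt X).\tag{5}$$
To verify the last bound, note that levels $j>\sqrt X$ contribute at most $\sum_{j>\sqrt X}s_j\le\sqrt X$. By Hölder's inequality, the other levels contribute at most
$$\Big(\sum_jjs_j\Big)^{2/5}\Big(\sum_{j\le\sqrt X}j^{-2/3}\Big)^{3/5}=O(X^{2/5}X^{1/10}).$$

*Step 3: counting words below $w$.* Consider a group $I$ of level $j$, with $M$ letters and conditional law $\pi$. Let $\Phi$ be the distribution function of $\pi$. Draw $M$ letters from $\pi$ by inverting $\Phi$ at independent uniform variables $\xi_1,\dots,\xi_M$.

The order statistics satisfy $\xi_{(y)}\le y/M$ for all $y$ with probability $(M+1)^{M-1}/M^M\ge1/M$. Indeed, this event says that $(\lceil M\xi_i\rceil)_i$ is a parking function, and there are $(M+1)^{M-1}$ of those [18].

On this event the sample is $\preceq w|_I$, the subword of letters of $w$ lying in $I$. To see this, suppose $w|_I$ has $y$ letters $\le k$. Since $N\le\hat N$, with equality just before $I$, we have $y/M\le\Phi(k)$. Hence the sample also has at least $y$ letters $\le k$.

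The function $\log\pi$ varies by at most $1/B_j$ on $I$. By Hoeffding's inequality, the log-probability of the sample exceeds $-MH(\pi)+\sqrt{M\log(2M)}/B_j$ with probability at most $1/(2M)$. Thus the number of words in $I^M$ that are $\preceq w|_I$ is at least
$$\frac1{2M}\exp\Big(MH(\pi)-\frac{\sqrt{M\log(2M)}}{B_j}\Big).$$

Choose one such word for each group and interleave them. This gives distinct words $\preceq w$ of length $s$. By Stirling's bounds, the number of interleavings is
$$\frac{s!}{\prod_iM_i!}\ge\prod_i\frac{(s/M_i)^{M_i}}{e\sqrt{M_i}} .$$
Compare the resulting count with (4). By Cauchy–Schwarz, the groups of level $j$ lose at most
$$O\Big(B_j\log(2s_j)+\sqrt{s_j\log(2s_j)/B_j}\Big)$$
in the exponent. These losses sum to $O(\Delta)$, so
$$\log a(w)\ge\Lambda(w)-O\big(\sqrt{\Lambda(w)+s}\big).$$
For $w\in W$ this forces $X=O(L)$. Hence
$$1/a(w)\le e^{-\Lambda(w)+O(\sqrt L)}\qquad(w\in W).\tag{6}$$

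*Step 4: summing over $w$.* Define the *signature* of $w$ as the sequence $(s_j)$ together with, for each level $j$, the ordered list of pairs $(M_i,\lfloor s|I_i|e^{1-j}\rfloor)$ of its groups.

The mean of $\hat p$ on $I_i$ is $M_i/(s|I_i|)$, so $s|I_i|e^{1-j}\in[M_i,eM_i)$. The signature therefore determines $|I_i|$ to within a factor $1+1/M_i$.

For $w\in W$, the sequence $(s_j)$ describes a partition of an integer of size $O(L)$. The standard bound on the partition function leaves $e^{O(\sqrt L)}$ choices. Given $(s_j)$, there are at most $\prod_j(3s_j^2+1)^{B_j}=e^{O(\Delta)}$ choices of lists. So $W$ has $e^{O(\sqrt L)}$ signatures.

Fix one signature. Let $\ell_i^-$ and $\ell_i^+$ be the least and greatest values of $|I_i|$ among its words. Let $\varphi$ be the step function on the positive integers that equals $M_i/(s\ell_i^-)$ on consecutive intervals of lengths $\ell_1^+,\dots,\ell_g^+$, and zero afterwards. Then
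$$\sum_k\varphi(k)\le\sum_i\frac{M_i+1}s=1+\frac gs .$$

Let $w$ have this signature. An integer $k$ in its $i$-th group lies in step $i'$ of $\varphi$ for some $i'\le i$. Because $\hat p$ is sorted,
$$\varphi(k)\ge\frac{M_{i'}}{s|I_{i'}|}\ge\frac{M_i}{s|I_i|}.$$
For a group of level $j$, bounding the relative entropy from uniform by the $\chi^2$ divergence gives
$$\log|I_i|-H(\pi_i)\le(e^{1/B_j}-1)^2\le3/B_j^2 .$$
Combining these bounds with (4) and (5),
$$\prod_{y=1}^s\varphi(w_y)\ge\exp\Big(-\Lambda(w)-3\sum_{j:\,s_j>0}s_j/B_j^2\Big)\ge e^{-\Lambda(w)-O(\sqrt L)}.$$
The left side, summed over all words of length $s$, is at most $(1+g/s)^s\le e^g=e^{O(\sqrt L)}$.

Summing over signatures yields $\sum_{w\in W}e^{-\Lambda(w)}\le e^{O(\sqrt L)}$. With (3) and (6), this proves (ii). ∎

### C.3 The finite sets used in Algorithm 1

Fix $b>0$ and $t\ge1$. For $j\ge0$, put
$$R=t^{1/(b+3)},\qquad x_j=2^j/R,\qquad B_j=\lceil R\,\psi(x_j)\rceil,$$
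where $\psi(x)=x^{-(1+b)/2}$ for $x\le1$ and $\psi(x)=x^{-b/3}$ for $x>1$.

Consider all sequences $y$ that, on each block $2^j\le k<2^{j+1}$, are nonincreasing with values in $\{1,\dots,B_j\}\cdot\sqrt{e_j}/B_j$. Here $e_j$ is as in (1). For each such sequence set $u_k=\min_{i\le k}y_i^2$ and $q=u/\sum_ku_k$. The sum is finite because $\sum_j2^je_j<\infty$. Let $\mathcal N_{b,t}$ be the set of sorted probability vectors $q$ obtained in this way.

**Lemma C.3.** We have $\log|\mathcal N_{b,t}|=O_b(R)$. For every sorted $p$ obeying the $b$ power law, some $q\in\mathcal N_{b,t}$ has $\mathrm{KL}(p\|q)=O_b(R/t)$. The constants are uniform for $b$ in compact subsets of $(0,\infty)$.

*Proof.* Block $j$ offers $\binom{2^j+B_j-1}{2^j}$ choices, where $2^j=Rx_j$ and $B_j-1\le R\psi(x_j)$. Use $\log\binom{A+B}{A}\le A\log(e(1+B/A))$ and its symmetric version, noting that this bound increases in both arguments. The logarithm of the number of choices is
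$$O_b\big(Rx_j\log(2/x_j)\big)\ \text{ if }x_j\le1,\qquad O_b\big(Rx_j^{-b/3}\log(2x_j)\big)\ \text{ if }x_j>1.$$
Since $x_j$ doubles with $j$, these terms sum to $O_b(R)$.

Given $p$, obtain $y_k$ by rounding $\sqrt{p_k}$ up to an allowed value. This is possible by (1). Since $p$ is sorted, $p_k\le u_k\le y_k^2$. Therefore
$$\sum_k(\sqrt{u_k}-\sqrt{p_k})^2\le\sum_j\frac{2^je_j}{B_j^2}\le2^{1+b}\frac Rt\sum_j\min\{x_j,x_j^{-b/3}\}=O_b(R/t).$$
For $0\le x\le1$, the inequality $\log x\le x-1$ gives
$$2x^2\log x+1-x^2\le(1-x)^2(1+2x)\le3(1-x)^2.$$
Apply this with $x=\sqrt{p_k/u_k}$, and use $\log\sum_ku_k\le\sum_k(u_k-p_k)$. We obtain
$$\mathrm{KL}(p\|q)\le\sum_k\Big(p_k\log\frac{p_k}{u_k}+u_k-p_k\Big)\le3\sum_k(\sqrt{u_k}-\sqrt{p_k})^2 .$$
All the series above are bounded uniformly for $b$ in compact sets. ∎

### C.4 Proof of Theorem 3.5: Main scalability result

In (a) and (b) we may assume that $n$ is large in terms of $b$ and $\alpha$, since smaller $n$ are absorbed by the constants. Put $\beta=\lfloor bt\rfloor/t$. This value occurs in Algorithm 1, lies in $[b/2,b]$, and satisfies $b-\beta\le1/t$. The $b$ power law implies the $\beta$ power law.

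**Part (a).** Apply Lemmas C.1(i) and C.2 to the tree added in line 3:
$$F(U_n)\ge\frac{\log(\lfloor n'\rfloor/2)}{H_\beta}\ge\frac{\log n-O(\log\log n)}{H_b+O_b(1/\log n)}\ge\frac{\log n}{H_b}-O_b(\log\log n).$$

**Part (b).** Put $R=t^{1/(b+3)}$, and note that $t^{1/(\beta+3)}\le2R$. Lemma C.3 gives $q\in\mathcal N_{\beta,t}$ with $\mathrm{KL}(p\|q)=O_b(R/t)$. By Pinsker's inequality, $q_1\le(1+\alpha)/2$ for large $n$.

Line 4 gives $q$ a budget whose logarithm is $\log n-O_b(R)$. By Lemma C.1(i) and $H(p)\ge\log(1/\alpha)$,
$$F_p(U_n)\ge\frac{\log n-O_{b,\alpha}(R)}{H(p)+O_b(R/t)}\ge\frac{\log n}{H(p)}-O_{b,\alpha}(R).$$
Lemma C.1(ii) completes this part.

**Part (c).** By Proposition 3.4(ii), the integer $m$ in line 2 is at least $2ne^{-C\sqrt{\log n}}$, for an absolute $C$ and all large $n$. By Proposition 3.4(i), $U_n$ contains $S_p(\lfloor ne^{-C\sqrt{\log n}}\rfloor)$.

**Part (d).** Use the keys from Appendix C.2, and let
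$$A=\{v:f_p(v)>0,\ 2z(v)\le z^*\}.$$
We show that $A$ carries half of the optimum and that $A\subseteq U_n$.

Write each $v\in S_p(n)\setminus A$ as $uw$, where $u$ is its shortest prefix outside $A$. Since $2z(u)>z^*$ and $z(v)\le z^*$, we have $2z(w)<z^*$. Thus $w\in A$. The words $u$ that arise form a prefix-free set, so their scores sum to at most one. Hence
$$G_p(n)\le\sum_{v\in A}f_p(v)+\sum_uf_p(u)\sum_{w\in A}f_p(w)\le2\sum_{v\in A}f_p(v).$$

Now take $v\in A$. The doubled word $vv$ has key at most $z^*$, so (2) applies to it.

If $v=1^\ell$, then $2\ell$ words are strictly below $vv$. Thus $2\ell\le n-1$, and $v$ belongs to the chain in line 1.

Otherwise $v$ has some length $\ell$ and a letter greater than one. We use three inequalities.

- $a(v)\ge\ell+1$. Count $1^\ell$ and the $\ell$ words obtained from it by changing one letter to $2$.
- $d(v)\le(\ell+1)a(v)$. For each fixed length, padding with ones injects the words $\preceq v$ into those of length $\ell$.
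- $d(vv)\ge a(v)d(v)$. Concatenate a word $\preceq v$ of length $\ell$ with any word $\preceq v$.

The first two give $a(v)\ge d(v)^{1/2}$. The third then gives $d(v)^{3/2}\le d(vv)\le2n$. For $n$ above an absolute constant, $(2n)^{2/3}\le m$, so $v\in D_m\subseteq U_n$. ∎

### C.5 Proof of Theorem 3.6: Optimality

**Part (a)** follows from Lemmas C.1(ii) and C.2.

**Part (d).** We use vectors for which an optimal tree recovers from one rare draft error. Each vector needs a different branching width, and no tree can afford all of them.

Fix an integer $h\ge2$ and put $k_j=h^j$ for $j\ge0$. For $1\le j\le h^3$, define
$$\ell_j=\Big\lfloor\sqrt{n/(2k_j)}\Big\rfloor,\qquad\varepsilon_j=h/\ell_j,\qquad p^j=\Big(1-\varepsilon_j,\underbrace{\frac{\varepsilon_j}{k_j},\dots,\frac{\varepsilon_j}{k_j}}_{k_j}\Big).$$
These vectors are sorted for large $n$.

Take the words $1^a$ with $a\le\ell_j$, and the words $1^ax1^{a'}$ with $a,a'<\ell_j$ and $2\le x\le k_j+1$. They form a tree with $\ell_j+1+k_j\ell_j^2\le n$ nodes. Summing geometric series gives
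$$\varepsilon_jG_{p^j}(n)\ge(1-e^{-h})+(1-e^{-h})^2\ge2-3e^{-h}.$$

Let $n_j$ count the nodes of $T$ that have exactly one letter other than $1$, with that letter in $(k_{j-1}+1,k_j+1]$. These sets are disjoint, so some $j$ has $n_j\le n/h^3$. For this $j$, the contributions to $\varepsilon_jF_{p^j}(T)$ are bounded as follows.

- Words consisting of ones contribute at most $1$.
- Words with exactly one other letter, of value at most $k_{j-1}+1$, contribute at most $k_{j-1}/k_j=1/h$.
- The $n_j$ counted words contribute at most $n_j\varepsilon_j^2/k_j\le2/h+o(1)$.
- Words with at least two letters other than $1$ contribute at most $n\varepsilon_j^3=o(1)$.

All remaining words have score zero. Therefore
$$\frac{F_{p^j}(T)}{G_{p^j}(n)}\le\frac{1+3/h+o(1)}{2-3e^{-h}} .$$
Choose $h$ large in terms of $\delta$, and then take $n$ large.

Parts (b) and (c) share the following lemma. Let $p^0$ be a probability vector on $\{1,\dots,V\}$. Suppose it is constant on each of $m$ disjoint intervals, called *blocks*, each of even size and of mass at least $\omega$. Fix $0<\eta<1$. For $\theta\in\{0,1\}^m$, form $p^\theta$ by multiplying the first half of block $i$ by $1+\eta\theta_i$ and its second half by $1-\eta\theta_i$.

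**Lemma C.4.** For every $\kappa\ge1$ there is $C_\kappa$ with the following property. Suppose $h\ge1/2$, and for all $\theta$,
$$\max_kp^\theta_k\le e^{-h},\qquad H(p^\theta)\le\kappa h .$$
If $L:=\log n\ge C_\kappa h/(\omega\eta^2)$ and $|T|\le n$, then some $\theta$ satisfies
$$H(p^\theta)F_{p^\theta}(T)\le\max\Big\{\frac L2,\ L+\log V-\frac m{24\kappa}\Big\}.$$

*Proof.* Assume the left side exceeds $L/2$ for every $\theta$. Draw $\theta$ uniformly, and then draw ranks i.i.d. from $p^\theta$. Put $y=L/h\ge C_\kappa$ and $t_0=\lfloor y/(4\kappa)\rfloor$.

Since $\Pr(\tau>i)\le ne^{-hi}$,
$$\frac y{2\kappa}\le\mathbb E\tau\le t_0+\lceil y\rceil\Pr(\tau>t_0)+3 .$$
For large $C_\kappa$, this gives $\Pr(\tau>t_0)\ge1/(8\kappa)$. We also have $t_0\ge y/(8\kappa)$.

Let block $i$ have mass $\omega_i$. Among $K_1,\dots,K_{t_0}$, count the ranks in its first half and subtract the count in its second half. Given $\theta$, this statistic has mean $t_0\omega_i\eta\theta_i$ and variance at most $t_0\omega_i$. By Chebyshev's inequality, thresholding it at $t_0\omega_i\eta/2$ recovers $\theta_i$ with error probability at most
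$$\frac4{t_0\omega\eta^2}\le\frac{32\kappa}{C_\kappa}.$$
For large $C_\kappa$, Fano's inequality applied to each coordinate gives
$$H(\theta\mid K_1,\dots,K_{t_0})\le\frac{m\log2}{16\kappa}.$$

Let $Z=K_1\cdots K_\tau$ be the exit word, and let $Y$ be its prefix of length $\min(\tau,t_0)$. For $v\in T$ of length $t_0$, the events $Y=v$ and $K_1\cdots K_{t_0}=v$ coincide. These events partition $\{\tau>t_0\}$. Hence
$$H(\theta\mid Y)\le\Pr(\tau\le t_0)\,m\log2+H(\theta\mid K_1,\dots,K_{t_0}),$$
and so
$$I(\theta;Z)\ge I(\theta;Y)\ge\frac{m\log2}{16\kappa}\ge\frac m{24\kappa}.$$

The word $Z$ takes at most $nV$ values. Wald's identity gives $H(Z\mid\theta)=\mathbb E_\theta[H(p^\theta)F_{p^\theta}(T)]$. The claim follows from $H(Z\mid\theta)=H(Z)-I(\theta;Z)$. ∎

**Part (b).** Put $V=2m+2$, $\gamma=V^{-1-b}$ and $\eta=1/(4m)$. Block $i$ is $\{2i+1,2i+2\}$, and $p^0$ equals $\gamma(1-i/(2m))$ on it. Split the remaining mass equally between positions $1$ and $2$.

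Consecutive block values differ by $\gamma/(2m)$, and each perturbation is at most $\gamma/(4m)$. So every $p^\theta$ is sorted for large $m$. The blocks have total mass at most $V^{-b}$, which gives $p^\theta\in\mathcal P_{b,1/2}$.

Apply Lemma C.4 with $\omega=\gamma$, $h=\log2$ and $\kappa=H_b/\log2$. The entropy hypothesis holds by Lemma C.2. Since $1/(\omega\eta^2)=O_b(m^{b+3})$, we may take $m=\lfloor c'_bL^{1/(b+3)}\rfloor$ for a small $c'_b>0$.

As $\log V=o(m)$, some $p=p^\theta$ has $H(p)F_p(T)\le L-m/(48\kappa)$ for large $n$. Lemma C.1(i) gives $H(p)G_p(n)\ge L-\log2$. Subtract, and use $H(p)\le H_b$.

**Part (c).** Put $\eta=1/2000$. Take $m$ consecutive blocks starting at position $1$, where block $i$ has mass $1/m$ and size $2\lceil e^{4\eta(m+i)}\rceil$. For large $m$, consecutive sizes have ratio greater than $(1+\eta)/(1-\eta)$, so every $p^\theta$ is sorted.

With $h=4\eta m$ and $m$ large,
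$$\max_kp^\theta_k\le e^{-h},\qquad H(p^\theta)\le\log V\le3h .$$
Apply Lemma C.4 with $\kappa=3$ and $\omega=1/m$. Since $h/(\omega\eta^2)=4m^2/\eta$, we may take $m=\lfloor c'\sqrt L\rfloor$ for a small absolute $c'>0$. For large $n$, some $p=p^\theta$ then satisfies
$$H(p)F_p(T)\le L+12\eta m-\frac m{72}\le L-\frac m{200}.$$
On the other hand, Lemma C.1(i) gives
$$H(p)\,G_p\big(ne^{-c\sqrt L}\big)\ge L-c\sqrt L-O(1).$$
Taking $c=c'/400$ completes the proof. ∎
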